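\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{The Price of Stability of Public Goods Games\\ in Directed Networks with Constraints on Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study public goods games on digraphs in which each buyer shares the good with $k$ of their out-neighbors, or with all of them if there are fewer. For games that have a pure Nash equilibrium, Deligkas, Gutin, Jones, Neary, and Yeo placed the pure price of stability between $k$ and $k+\frac{1}{k+1}$. By a separate matching argument they showed that it is $1$ when $k=1$, and they conjectured that it is always $k$. We prove the conjecture, and with it both theorems, by one short exchange argument that works for every $k\ge 1$. We also give short proofs of their complexity dichotomy for the existence of pure equilibria.
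\end{abstract}

\section{Introduction}

When a good can be shared, each person would like a neighbor to pay for it. \citet{BK07} modeled this situation as a game on a network. Two refinements of their model matter here. Sharing may be {\em limited}, so that a buyer can serve only $k$ neighbors \citep{GGHN24}. It may also be {\em asymmetric}, so that the network is a digraph \citep{LP13,PP23}.

\citet{DGJNY26} combined the two refinements. In their game a pure Nash equilibrium need not exist. When one does, even the best equilibrium may have more buyers than are needed to give everyone access. The worst ratio between these two numbers is the pure {\em price of stability}, ${\rm PoS}_k$.

The two longest proofs in their paper concern this ratio.\footnote{Statement numbers refer to arXiv:2511.11475.} Their Theorem~8 states that $k\le{\rm PoS}_k\le k+\frac{1}{k+1}$. Its proof distinguishes two ranges for the proportion of non-buyers and treats one of them through five subclaims. Their Theorem~9 states that ${\rm PoS}_1=1$. Its proof builds an auxiliary graph of alternating paths, counts and prunes its edges, and ends with four cases. Their Conjecture~1 is that ${\rm PoS}_k=k$ for all $k$.

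\subsection{Our Contribution}

Our main result is that ${\rm PoS}_k=k$ for every $k\ge1$ (Thm.~\ref{thm:PoS}). This contains their Theorems~8 and~9, including the exact number of buyers when $k=1$ (Cor.~\ref{cor:one}), and it settles the conjecture. We know of no earlier proof of the conjecture.

The proof has no case analysis and relies on no outside result. We draw an optimal outcome and an equilibrium in the same graph. Counting edges shows that a component with too many equilibrium buyers is a tree. On a smallest such tree, the optimal outcome can replace the equilibrium without disturbing any other player.

We then reprove the complexity dichotomy for pure equilibria (their Theorems~3 and~4). A single reduction from satisfiability shows that deciding existence is NP-complete for every fixed $k\ge1$, even on strongly connected digraphs if $k\ge2$ (Thm.~\ref{thm:hard}). For $k=1$ and strongly connected digraphs, we use Cor.~\ref{cor:one} to reduce the problem to maximum matching (Thm.~\ref{thm:strong}).

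\subsection{Further Related Work}

Several ingredients come from \citet{DGJNY26}. The out-trees that give ${\rm PoS}_k\ge k$ are theirs. They also single out one buyer for each non-buyer, and for $k=1$ they overlay an equilibrium with a maximum matching. The trees in our proof generalize the augmenting paths of \citet{Berge57}. The new steps are the edge count, which works for all $k$, and the minimization over all ways of singling out buyers.

Without a sharing constraint, pure equilibria are kernels, whose existence is NP-complete to decide \citep{Chvatal73}. Our reduction follows the usual pattern of encoding a formula in a kernel problem, and it borrows the triangle gadget of \citet{DGJNY26}. Their treatment of existence for $k=1$ rests on the results of \citet{GHPT12} on spanning galaxies, where the polynomial case originates. \citet{BBHY17} obtain a similar dichotomy for a related vertex partition problem. We do not use these results.

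\section{Model and preliminaries}

Let $D=(V,A)$ be a loopless digraph on $n\ge1$ vertices, the players, and let $k\ge1$ be an integer. Each player $i$ either {\em abstains}, or {\em buys} and {\em chooses} exactly $\min\{k,d^+(i)\}$ out-neighbors, where $d^+(i)$ is the out-degree of $i$. A buyer has utility $-c$, where $0<c<1$. A non-buyer has utility $0$ if chosen by some buyer, and $-1$ otherwise.

Throughout, an {\em equilibrium} is a pure Nash equilibrium, that is, a profile of pure strategies in which no player gains by deviating alone. A chosen player strictly prefers to abstain. An unchosen player strictly prefers to buy, and does not care whom they choose. This gives the following description.

\begin{observation}\label{obs:NE}
A profile is an equilibrium if and only if no buyer is chosen and every non-buyer is chosen.
\end{observation}

\subsection{Questions of interest}

Let $b_k(D)$ be the least number of buyers in a profile where every non-buyer is chosen. If $D$ has an equilibrium, let $pn_k(D)$ be the least number of buyers in one. Then $b_k(D)\le pn_k(D)$, and
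\[
{\rm PoS}_k=\sup_D \frac{pn_k(D)}{b_k(D)},
\]
where $D$ ranges over the digraphs that have an equilibrium.

A {\em $k$-star} consists of a vertex, its {\em root}, and at most $k$ out-neighbors of the root, its {\em leaves}. It may have no leaves, and it is {\em full} if it has exactly $k$.

\begin{observation}\label{obs:stars}
The least number of $k$-stars that partition $V$ is $b_k(D)$.
\end{observation}

Indeed, if every non-buyer is chosen, then attaching each one to a buyer who chooses it gives a partition with one $k$-star per buyer. Conversely, given a partition, let each root buy and choose a set of the required size that includes its leaves.

We write $\alpha'(D)$ for the largest size of a {\em matching}, a set of vertex-disjoint arcs. A digraph is {\em strong} if every vertex can reach every other by a directed path.

\section{The efficiency of pure Nash equilibria}

\begin{theorem}\label{thm:PoS}
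Fix $k\ge1$. Every digraph $D$ that has an equilibrium satisfies $pn_k(D)\le k\cdot b_k(D)$. Moreover, ${\rm PoS}_k=k$.
\end{theorem}

\begin{proof}
Fix a partition of $V$ into $b_k(D)$ $k$-stars, which we call {\em the stars}. Fix also an equilibrium whose set $S$ of buyers has size $pn_k(D)$.

A {\em sponsor map} $p$ assigns to every $v\in V\setminus S$ a buyer $p(v)$ who chooses $v$. Such maps exist by Observation~\ref{obs:NE}. Let $G_p$ be the undirected multigraph on $V$ with a {\em star edge} between each leaf and its root, and a {\em sponsor edge} between each $v\in V\setminus S$ and $p(v)$. Parallel edges are kept and count as a cycle. Every component of $G_p$ is a union of stars, and we call it {\em bad} if it is a tree and all its stars are full. See Figure~\ref{fig:bad}.

\medskip\noindent
{\bf Claim 1:} {\em A component $C$ of $G_p$ with $t$ stars contains at most $kt+1$ buyers, with equality if and only if $C$ is bad.}

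\medskip\noindent
{\bf Proof of Claim 1.} Let $C$ have $|C|$ vertices, $s$ of which are buyers. It has $|C|-t$ star edges and $|C|-s$ sponsor edges. Being connected, it has at least $|C|-1$ edges in total. Hence
\[
s\;\le\;|C|-t+1\;\le\;(k+1)t-t+1\;=\;kt+1.
\]
The first inequality is tight exactly when $C$ is a tree, and the second exactly when all its stars are full.

\medskip\noindent
{\bf Claim 2:} {\em No $G_p$ has a bad component.}

\medskip\noindent
{\bf Proof of Claim 2.} Suppose otherwise. Among all sponsor maps $p$ and all bad components $C$ of $G_p$, take a pair with $|C|$ smallest. Let $t$ be the number of stars in $C$.

We first show that no buyer $u$ outside $C$ chooses a vertex $v$ in $C$. Such a $v$ would be a non-buyer, so we could change its sponsor to $u$. Removing the old sponsor edge of $v$ splits $C$ into two trees, each a union of full stars. The new edge $uv$ does not meet the tree that avoids $v$. That tree is therefore a smaller bad component for the new sponsor map, a contradiction.

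Now change the strategies in $C$ only: each root buys and chooses its $k$ leaves, and each leaf abstains. These strategies are legal because the stars are full. In the new profile, buyers in $C$ choose only vertices in $C$, and buyers outside $C$ choose only vertices outside $C$. So the chosen players in $C$ are exactly its leaves, which are its non-buyers. Outside $C$, still no buyer is chosen, and every non-buyer is still chosen by its sponsor, who also lies outside $C$. By Observation~\ref{obs:NE}, the new profile is an equilibrium. It has $t$ buyers in $C$, where by Claim~1 there were $kt+1>t$. This contradicts the minimality of $|S|$.

\medskip
Take any sponsor map $p$. By the two claims, a component of $G_p$ with $t$ stars has at most $kt$ buyers. Summing over the components gives $|S|\le k\cdot b_k(D)$.

For the lower bound we use the example of \citet{DGJNY26}. Let $D$ be the out-tree with levels $0,1,\dots,2r$ in which every vertex before the last level has $k$ children. If the odd levels hold $m$ vertices in total, then the even levels hold $1+km$. A buyer must choose all of its children, so there is exactly one equilibrium, and its buyers are the vertices on even levels. On the other hand, $V$ is partitioned into the vertex on level $0$ and the $m$ full $k$-stars rooted on odd levels. Thus $pn_k(D)/b_k(D)\ge(1+km)/(1+m)$, which tends to $k$ as $r\to\infty$.
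\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.85,
  buyer/.style={circle,draw,fill=gray!35,minimum size=15pt,inner sep=0pt},
  nonbuyer/.style={circle,draw,minimum size=15pt,inner sep=0pt}]
\node[buyer] (a) at (1,1.4) {};
\node[buyer] (a1) at (0,0) {};
\node[buyer] (a2) at (2,0) {};
\node[nonbuyer] (v) at (4.5,1.4) {$v$};
\node[buyer] (v1) at (3.5,0) {};
\node[buyer] (v2) at (5.5,0) {};
\node[buyer] (u) at (7.7,1.4) {$u$};
\draw[->,thick] (a) -- (a1);
\draw[->,thick] (a) -- (a2);
\draw[->,thick] (v) -- (v1);
\draw[->,thick] (v) -- (v2);
\draw[->,thick,dashed] (a2) -- (v);
\draw[->,thick,dotted] (u) -- (v);
\draw[rounded corners] (-0.7,-0.6) rectangle (6.2,2);
\node at (-1.1,0.7) {$C$};
\end{tikzpicture}
\caption{A bad component for $k=2$, with buyers in gray, star edges solid, and the sponsor edge dashed. If an outside buyer $u$ chooses $v$, then making $u$ the sponsor turns the left star into a smaller bad component. If none does, the two roots can replace the five buyers.}
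\label{fig:bad}
\end{figure}

\begin{corollary}\label{cor:one}
If $k=1$ and $D$ has an equilibrium, then $pn_1(D)=b_1(D)=n-\alpha'(D)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:PoS} gives the first equality. A partition into $1$-stars consists of a matching $M$ and the vertices that $M$ misses, so it has $n-|M|$ parts. Observation~\ref{obs:stars} now gives the second equality.
\end{proof}

\section{The complexity of pure Nash equilibria}

We now ask how hard it is to decide whether an equilibrium exists. This section uses two classical facts: satisfiability of formulas in conjunctive normal form is NP-complete \citep{Cook71}, and a maximum matching in a graph can be found in polynomial time \citep{Edmonds65}.

\subsection{Hardness for every $k$}

\begin{theorem}\label{thm:hard}
For every fixed $k\ge1$, it is NP-complete to decide whether a digraph has an equilibrium. If $k\ge2$, this holds even for strong digraphs.
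\end{theorem}

\begin{proof}
Membership in NP follows from Observation~\ref{obs:NE}. Take a formula with nonempty clauses over variables $z_1,\dots,z_m$. By adding dummy variables, we may assume that $m\ge k$ and that no $z_i$ with $i<k$ occurs in a clause. Build $D$ as follows.
\begin{itemize}
\item For each $i$, take a directed triangle $q_i\to u_i\to w_i\to q_i$ and two literal vertices $z_i$ and $\bar z_i$, each with an arc to $q_i$.
\item For each clause, take a vertex with arcs to its literals and to every $q_i$ with $i<k$.
\item If $k\ge2$, add a vertex $g$ with arcs from every $u_i$ and arcs to every literal and every clause. This makes $D$ strong.
\end{itemize}
Triangle vertices and literals have out-degree at most $k$, so they choose all their out-neighbors when they buy.

Suppose that $D$ has an equilibrium. If $q_i$ buys, then $u_i$ abstains, so $w_i$ buys and chooses $q_i$, which is impossible. Hence every $q_i$ abstains, every $u_i$ buys, and every $w_i$ abstains, as does $g$ if present. No clause is chosen, so each clause buys and chooses $k$ vertices, at least one of which is a literal. For $i\ge k$, the vertex $q_i$ must be chosen by $z_i$ or $\bar z_i$, and that literal, being a buyer, is not chosen. So the literals chosen by clauses include no complementary pair, and making them true satisfies the formula.

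Conversely, take a satisfying assignment. Let each clause buy and choose one of its true literals together with every $q_i$ with $i<k$. Let every $u_i$ and every literal that no clause chooses buy, and let all other players abstain. No buyer is chosen. Each $q_i$ is chosen by its false literal, each $w_i$ and $g$ by $u_i$, and each abstaining literal by a clause. This is an equilibrium.
\end{proof}

\subsection{Strong digraphs when $k=1$}

\begin{theorem}\label{thm:strong}
If $k=1$, then we can decide in polynomial time whether a strong digraph has an equilibrium.
\end{theorem}

\begin{proof}
Let $D$ be strong. A single player always has an equilibrium, so assume $n\ge2$. Then every buyer chooses exactly one vertex. An {\em in-star} consists of a vertex, its {\em head}, and one or more in-neighbors of the head, its {\em tails}. It is {\em large} if it has at least two tails. By Observation~\ref{obs:NE}, equilibria correspond to partitions of $V$ into in-stars, with the tails as buyers. The next claim is a weak form of a result of \citet{GHPT12}, and we prove it directly.

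\medskip\noindent
{\bf Claim 3:} {\em If $D$ has no equilibrium, then $2\alpha'(D)=n-1$.}

\medskip\noindent
{\bf Proof of Claim 3.} A {\em state} consists of a vertex, the {\em hole}, and a partition of the other vertices into in-stars. To obtain one, take a spanning in-tree of $D$. While two or more vertices remain, remove the in-star formed by the parent of a deepest vertex and all children of that parent. One vertex is left at the end, since $D$ has no equilibrium.

Consider a state with hole $h$, and any arc $hw$. If $w$ were a head, we could add $h$ to its in-star. If $w$ were a tail of a large in-star, we could detach $w$ and form the in-star $hw$. Either step would give an equilibrium. So $w$ is the only tail of an in-star $wy$, and we may {\em move} to a new state by replacing $wy$ with $hw$, making $y$ the hole. Moves do not affect large in-stars, and they change roles only in the cyclic order
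\[
\text{hole}\to\text{tail}\to\text{head}\to\text{hole}.
\]

In the finite digraph of states and moves, let $K$ be a strong component that no move leaves. Let $H$ be the set of holes of states in $K$. If $h\in H$ and $hw$ is an arc, then some move in $K$ turns $w$ from a tail into a head. Further moves in $K$ lead back to the earlier state, so $w$ becomes the hole on the way. Thus $H$ is closed under taking out-neighbors, and $H=V$ because $D$ is strong. All states in $K$ have the same large in-stars, and these avoid $H$, so there are none. Any state in $K$ therefore gives a matching that misses exactly one vertex.

\medskip
The algorithm computes $\alpha'(D)$ and answers yes if $2\alpha'(D)\ne n-1$. Otherwise, by Corollary~\ref{cor:one}, $D$ has an equilibrium if and only if it has one with $(n-1)/2$ non-buyers. Such an equilibrium consists of one in-star on three vertices and a perfect matching of the remaining vertices. We try all $O(n^3)$ in-stars on three vertices, with one matching computation for each.
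\end{proof}

\section{Discussion}

For games that have a pure equilibrium, the pure price of stability is exactly the sharing capacity. The proof of Theorem~\ref{thm:PoS} is also constructive. Given any equilibrium and any partition of $V$ into $b$ $k$-stars, each step in the proof of Claim~2 either shrinks a bad component or lowers the number of buyers. After $O(n^2)$ steps we reach an equilibrium with at most $kb$ buyers. In particular, when $k=1$, any given equilibrium can be turned into an optimal one in polynomial time. We have not revisited the results of \citet{DGJNY26} on mixed equilibria, the price of anarchy, or sufficient conditions for existence.

\end{document}
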